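# Taking Polynomially Many Sets at Nearly Optimal Minimum Weighted Hamming Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Psi$ be the largest minimum weighted Hamming distance attained by $k$ members of a set family. Farthest-point insertion guarantees $\Psi/2$, and a better ratio is NP-hard in general. We study how many sets can be found when the distance has to be *nearly optimal*. For an explicitly listed family and $0<\varepsilon\le1/2$, we give a randomized polynomial-time algorithm that finds $\lfloor k^{c/\log(2/\varepsilon)}\rfloor$ sets at pairwise distance at least $(1-\varepsilon)\Psi$, where $c>0$ is a small absolute constant. Under the randomized Gap Exponential Time Hypothesis, the order of this exponent is optimal for algorithms polynomial in the input size and $1/\varepsilon$. For each fixed $\varepsilon$, we obtain the same guarantee in polynomial time, without listing the family, for matchings, matroid independent sets, matroid bases, and common independent sets of two matroids. The main tool is a dimension-free inequality for the moments of the inner product of two independent copies of a random vector.

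**Keywords:** Diverse solutions; Hamming distance; Semidefinite programming; Logarithmic Sobolev inequality

## 1. Introduction

A mathematical model seldom captures everything that its user cares about. It is therefore useful to offer several feasible solutions, no two of which are similar. Matsuoka and Ito (2023) studied this task for weighted Hamming distance. With an exact optimization oracle, their algorithm outputs random sets such that each pair has *expected* distance at least about half of the optimum. They asked for a guarantee on the minimum distance itself, for a larger ratio, and for tight hardness. We address these questions together by determining what a ratio close to one costs in the number of sets.

Let $V$ be a finite set and $w\colon V\to\mathbb R_{\ge0}$. We write $w(S)=\sum_{e\in S}w(e)$ and $d_w(S,T)=w(S\triangle T)$. For a nonempty family $\mathcal S\subseteq2^V$ and an integer $k\ge2$, let
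$$\Psi=\max_{S_1,\dots,S_k\in\mathcal S}\ \min_{i<j}d_w(S_i,S_j).$$

**Problem 1** *Given $V$, $w$, $k$, access to $\mathcal S$, and $\varepsilon\in(0,1/2]$, find as many sets in $\mathcal S$ as possible, up to $k$, whose pairwise distances are at least $(1-\varepsilon)\Psi$.*

Logarithms are natural. For a sufficiently small absolute constant $c>0$, put
$$m(k,\varepsilon)=\left\lfloor k^{c/\log(2/\varepsilon)}\right\rfloor .$$
We prove the following results.

- If $\mathcal S$ is given as a list, then $m(k,\varepsilon)$ sets can be found in expected polynomial time, and the polynomial does not depend on $\varepsilon$ (Theorem 1). For unit weights, taking $\varepsilon=1/(2|V|)$ gives $\lfloor k^{c/\log(4|V|)}\rfloor$ sets with *no* loss in distance.
- For fixed $\varepsilon$, the same number of sets can be found in randomized time polynomial in $|V|$ and $k$ for matchings, matroid independent sets, matroid bases, and matroid intersection (Theorem 6 and Corollaries 8 and 9). These include both applications of Matsuoka and Ito (2023).
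- Under randomized Gap-ETH, no algorithm polynomial in the size of the listed input and $1/\varepsilon$ achieves an exponent $\omega(1/\log(2/\varepsilon))$ (Theorem 10).

If exactly $k$ sets are required, one can draw them independently and uniformly from our output. Each pair is then at distance at least $(1-\varepsilon)\Psi$ with probability at least $1-1/m(k,\varepsilon)$.

### 1.1. Problem Categories

#### 1.1.1. Input

**Listed family** All members of $\mathcal S$ are given. This is the classical dispersion problem.

**Implicit family** The family is described by a graph or by matroid independence oracles. The running time should be polynomial in $|V|$ and $k$.

#### 1.1.2. Guarantee

**Expectation for each pair** One bounds $\min_{i<j}\mathbb E\,d_w(S_i,S_j)$.

**All $k$ sets** One outputs $k$ sets and bounds their minimum distance.

**Fewer sets** One outputs fewer sets and compares their minimum distance with the optimum for $k$ sets. Problem 1 is of this type.

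### 1.2. Why We Deal with This Problem Setting

**Expectation allows collisions** Drawing every set at random from one farthest pair gives expected distance at least $\Psi/2$. Yet any two of the drawn sets coincide with probability $1/2$.

**Some loss is necessary** With all $k$ sets, every ratio above $1/2$ is NP-hard (Proposition 11). A general algorithm with a ratio close to one must therefore give up some sets.

**Hamming distance is special** Give the edges of a graph length $1$ and its nonedges length $2$. For this metric and $\varepsilon<1/2$, Problem 1 is the independent set problem, for which no fixed positive exponent is achievable unless $\mathrm P=\mathrm{NP}$ (Zuckerman, 2007). We use the fact that $d_w$ is the squared Euclidean distance between the vectors $(\sqrt{w(e)}\,\mathbf 1_S(e))_{e\in V}$.

### 1.3. Related Works

Ravi et al. (1994) proved that farthest-point insertion has ratio $1/2$ in every metric space. For implicit families, Hanaka et al. (2022) gave approximation frameworks for the sum of distances. Fomin et al. (2023) and Kumabe (2025) gave parameterized algorithms for the minimum distance. For unweighted matroid bases, Goswami et al. (2026) obtained ratio $1/6$ in polynomial time and $1/2-\varepsilon$ in quasi-polynomial time. These algorithms return all $k$ sets, so their guarantees are incomparable with ours.

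The closest earlier technique that we know is the expurgation argument of Gallager (1965). For a listed family, minimize $\mathbb E\exp(-d_w(S,S')\log k/\Psi)$ over the common distribution of two independent sets. This convex program has value at most $2/k$, so $d_w(S,S')<(1-\varepsilon)\Psi$ has probability at most $2k^{-\varepsilon}$. Sampling gives $\Omega(k^\varepsilon)$ sets. Relatedly, local search finds $\Omega(\mathrm{OPT}^{1/t})$ independent vertices in graphs without an induced $K_{t,t}$ (Bonnet et al., 2020). We replace the exponent $\varepsilon$ by one of the optimal order $1/\log(2/\varepsilon)$.

The same logarithm appears in coding theory. At relative distance $1/2-\varepsilon$, the Gilbert–Varshamov rate and the upper bound of McEliece et al. (1977) differ by a factor of order $\log(1/\varepsilon)$. Our proof gives a comparison of this order for *every* subset of the cube. It compares the logarithm of the semidefinite bound of Schrijver (1979) at distance $D$ with that of the size of a subcode constructed at distance $(1-\varepsilon)D$.

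Several ingredients are borrowed. Polynomial kernels and tensor powers are standard in bounds for codes (Delsarte, 1973; Alon, 2009). Barak et al. (2017) round relaxations by reweighting them to increase a mean. Entropy inequalities for holomorphic functions appear in Carlen (1991). The vector $v$ in Lemma 5 is the Föllmer drift, which Eldan et al. (2020) used to study near-equality in the logarithmic Sobolev inequality. In Section 2.3, the use of dependent rounding for large instances follows Goswami et al. (2026), and our pool plays the role of the sparsifiers of Kumabe (2025).

### 1.4. Organization

Section 2 presents the algorithm, its analysis, and its extension to implicit families. Section 3 proves the hardness results. Section 4 lists remaining questions.

## 2. Algorithm

We first describe a rounding procedure for vectors. Let $x_i$ ($i\in I$) be finitely many unit vectors, and let $r_i$ be auxiliary vectors with $|r_i|\le1$. The auxiliary vectors are needed only in Section 2.3. Fix $\rho\ge3/4$ and $\delta>0$ with $\rho+\delta<1$.

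A nonzero matrix $Y$ indexed by a subset of $I$ is *admissible* if it is positive semidefinite, is entrywise nonnegative, and satisfies
$$Y_{ij}=0\quad\text{whenever } i\ne j\text{ and }\langle x_i,x_j\rangle+\langle r_i,r_j\rangle>\rho .$$
Its *value* is $\operatorname{val}(Y)=\mathbf 1^\top Y\mathbf 1/\operatorname{tr}Y$. Let $\mu_Y$ be the probability distribution proportional to its row sums. *Restricting* $Y$ means taking a principal submatrix.

We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ and fix the constants
$$C=\lceil e^{59}\rceil,\qquad c_*=(2C)^{-200},\qquad \beta=c_*/20 .$$
For complex vectors, $a\cdot z=\sum_j a_jz_j$, and $\partial$ is the vector of complex derivatives $\partial/\partial z_j$. A complex Gaussian vector of variance $\sigma^2$ has independent rotation-invariant Gaussian coordinates with $\mathbb E|Z_j|^2=\sigma^2$.

Algorithm 1 keeps all remaining vectors in a spherical cap $\{x:\langle x,a\rangle\ge b-t\}$. In each round, either independent samples are far apart, or $t$ decreases by a constant factor.

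---

**Algorithm 1** Rounding an admissible matrix $Y$ of value $K$

Set $T=\lceil(3/\beta)\log(4/\delta)\rceil$. Let $p$ be the largest positive even integer with
$$(20/\beta)^{2pT}(4/\delta)^{Cp+1}\le K .$$
If there is none, output one index. Otherwise set $b=\sqrt{\rho+\delta}$ and $t=b$, and let $a$ be a unit vector in a new coordinate. Repeat the following round.

1. Let $A=\{i:\langle x_i,a\rangle\ge b-t/2\}$. If $\mu_Y(A)\ge1/2$, restrict $Y$ to $A$, halve $t$, and start the next round. Otherwise restrict $Y$ to the complement of $A$.
2. Put $y_i=x_i-\langle x_i,a\rangle a$. Let $X,X'$ be independent copies of $y_i$ with $i\sim\mu_Y$, for the current $Y$.
3. If $\|\langle X,X'\rangle\|_p\le t/10$, draw $2^p$ indices independently from $\mu_Y$. Repeat the draw until all pairs satisfy $\langle x_i,x_j\rangle\le b^2$, and output them.
4. Otherwise obtain a unit vector $h$ from Algorithm 2. Choose its sign to maximize the $\mu_Y$-mass of $\{i:\langle y_i,h\rangle\ge\sqrt{\beta t}\}$, and restrict $Y$ to this set. Replace $a$ by the unit vector in direction $(b-t)a+\sqrt{\beta t}\,h$, and then replace $t$ by $(1-\beta/3)t$.

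---

**Algorithm 2** Step for taking a direction $h$

Work in the span of the support of $X$, and put $P(z)=\mathbb E(X\cdot z)^p$. Repeat the following.

1. Draw a complex Gaussian vector $z$ of variance $1/2$.
2. For $q=2,\dots,C$, compute $\partial F_q(z)$. Here $F_q(z)=\mathbb E|P(z+Z')|^{2q}$, with $Z'$ complex Gaussian of variance $1/2$.
3. Normalize the nonzero real and imaginary parts of these vectors. If one of them, $h$, satisfies $\|\langle X,h\rangle\|_p^2\ge c_*\|\langle X,X'\rangle\|_p$, output it.

---

### 2.1. Approximation Performance

As is customary in semidefinite rounding, we count real arithmetic, elementary functions, and Gaussian samples at unit cost.

**Theorem 1** *Let $\mathcal S$ be given as a list, and let $\varepsilon\in(0,1/2]$. A randomized algorithm outputs $m(k,\varepsilon)$ sets in $\mathcal S$ with pairwise distances at least $(1-\varepsilon)\Psi$. Its expected running time is bounded by a polynomial in $|\mathcal S|$, $|V|$, and $k$ that does not depend on $\varepsilon$.*

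The theorem follows from Lemma 2, which rests on Lemmas 3 and 4. Running times are treated in Section 2.2.

**Lemma 2** *Let $D>0$, $0\le\lambda\le D$, and $\varepsilon\in(0,1/2]$. Suppose that a list of pairs of real vectors $(x_i,r_i)$ with $|r_i|^2\le\lambda/2$ is given. In expected polynomial time, we can do one of the following:*

- *output $m(k,\varepsilon)$ indices with $|x_i-x_j|^2\ge(1-\varepsilon)D-\lambda$ for all pairs;*
- *correctly report that no $k$ indices have $|x_i-x_j|^2+|r_i-r_j|^2\ge D$ for all pairs.*

**Lemma 3** *For an absolute constant $c_1>0$, Algorithm 1 outputs at least $\lfloor K^{c_1/\log(1/\delta)}\rfloor$ indices with $\langle x_i,x_j\rangle\le\rho+\delta$ for all pairs.*

The next lemma is the core of the paper. It says that the moments of $\langle X,X'\rangle$ must grow unless a single direction accounts for them.

**Lemma 4** *Let $X,X'$ be independent copies of a finitely supported random vector in $\mathbb R^n$. Put $U=\langle X,X'\rangle$, and let $p\ge2$ be even. If $0<\|U\|_{Cp}\le50\|U\|_p$, then there is a unit vector $h$ with*
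$$\|\langle X,h\rangle\|_p^2\ge c_*\|U\|_p .$$
*Each trial of Algorithm 2 finds such a vector with probability at least $e^{-202Cp}$.*

We start with Lemma 4. For polynomials on $\mathbb C^n$, let $\langle f,g\rangle=\mathbb E f(Z)\overline{g(Z)}$, where $Z$ is complex Gaussian of variance $1$. Let $\|f\|$ be the corresponding norm. Monomials are orthogonal, and $\|z^\alpha\|^2=\alpha!$. For $f$ homogeneous of degree $N$, a real vector $x$, and a positive integer $q$,
$$\langle f,(x\cdot z)^N\rangle=N!\,f(x),\qquad \mathbb E|\partial f(Z)|^2=N\|f\|^2,\qquad \|f^q\|^2\le q^{Nq}\|f\|^{2q}. \tag{1}$$
The two identities follow by expanding in monomials. For the inequality, let $R$ be the symmetric tensor of $f$, so that $\|f\|^2=N!\,|R|^2$. The tensor of $f^q$ is the symmetrization of $R^{\otimes q}$ and has norm at most $|R|^q$. Finally, $(Nq)!/N!^q\le q^{Nq}$.

For $g\ge0$, put $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Under a complex Gaussian of variance $\sigma^2$, the logarithmic Sobolev inequality (Gross, 1975) reads
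$$\operatorname{Ent}(g)\le\sigma^2\,\mathbb E\big[|\partial g|^2/g\big]. \tag{2}$$
When $g=|f|^2$ for a polynomial $f$, the integrand is $|\partial f|^2$.

Let $\|f\|=1$, and let $u\in\mathbb C^n$ be a unit vector. Write $z=\zeta u+z'$ with $z'\perp u$, and expand $f=\sum_j\zeta^jf_j(z')$. The numbers $\nu_j=\|\zeta^jf_j\|^2$ sum to one. Define
$$\Phi(u)=\sum_j e^{100j}\nu_j .$$

**Lemma 5** *Let $f$ be homogeneous of degree $N\ge2$, with $\|f\|=1$ and $\operatorname{Ent}(|f(Z)|^2)\ge0.9N$. Let $Z_1,Z_2$ be independent complex Gaussians of variance $1/2$, and put*
$$F(z)=\mathbb E|f(z+Z_2)|^2,\qquad v=\partial F/F,\qquad u(z)=\overline{v(z)}/|v(z)| .$$
*With probability at least $e^{-202N}$, we have $v(Z_2)\ne0$ and $\Phi(u(Z_2))\ge e^{N/2}$.*

**Proof** Let $Q$ be the distribution with density $|f(Z_1+Z_2)|^2$ with respect to the law of $(Z_1,Z_2)$. Both marginals $Q_1,Q_2$ have density $F$, which is everywhere positive. Put $v_0=(\partial f/f)(Z_1+Z_2)$ and $v_i=v(Z_i)$ for $i=1,2$. By (1), $\mathbb E_Q|v_0|^2=N$. Since $\partial F(z)=\mathbb E[(\bar f\,\partial f)(z+Z_2)]$, we have $v_i=\mathbb E_Q[v_0\mid Z_i]$.

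We first show that $v_1$ and $v_2$ are correlated under $Q$. Let $\alpha=\mathbb E_Q|v_1|^2=\mathbb E_Q|v_2|^2$. The chain rule for entropy and two applications of (2) give
$$0.9N\le\operatorname{Ent}(F(Z_1))+\mathbb E_{Z_1}\operatorname{Ent}_{Z_2}\big(|f(Z_1+Z_2)|^2\big)\le\alpha/2+N/2 .$$
Thus $\alpha\ge0.8N$. Expanding $\mathbb E_Q|v_1+v_2-v_0|^2\ge0$ yields
$$\mathbb E_Q\operatorname{Re}(v_1\cdot\bar v_2)\ge\alpha-N/2\ge0.3N . \tag{3}$$

Next fix a unit vector $u$. Write $f(z+y)=\sum_s g_{z,s}(y)$, where $g_{z,s}$ collects the terms of degree $s$ in the $u$-coordinate of $y$. These terms are orthogonal when $y=Z_2$. Hence $\pi_s(z)=\mathbb E|g_{z,s}(Z_2)|^2/F(z)$ is a probability distribution on $\{0,\dots,N\}$. Let $s_u(z)$ be its mean. With $\partial_u=u\cdot\partial$, the Cauchy–Schwarz inequality gives
$$|v(z)\cdot u|^2\le\frac{\mathbb E|\partial_uf(z+Z_2)|^2}{F(z)}=2s_u(z). \tag{4}$$
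In particular, $|v(z)|^2\le2N$. Expanding $(\zeta_1+\zeta_2)^j$ by the binomial theorem gives
$$\mathbb E_{Q_1}\pi_s(Z_1)=\sum_{j\ge s}\binom js2^{-j}\nu_j .$$
By Jensen's inequality,
$$\mathbb E_{Q_1}e^{100s_u(Z_1)}\le\sum_se^{100s}\,\mathbb E_{Q_1}\pi_s(Z_1)\le\Phi(u). \tag{5}$$

Now take $u=u(Z_2)$. If $v_2=0$, interpret $s_u$ as $0$ and $\Phi(u)$ as $1$. By (4),
$$10\operatorname{Re}(v_1\cdot\bar v_2)\le20\sqrt{Ns_u(Z_1)}\le N+100s_u(Z_1).$$
The relative entropy of $Q$ with respect to $Q_1\otimes Q_2$ is $\operatorname{Ent}(|f(Z)|^2)-2\operatorname{Ent}(F(Z_1))$. This is at most $N$ by (1) and (2). The variational inequality for relative entropy, together with (3) and (5), gives
$$3N\le N+\log\mathbb E_{Q_1\otimes Q_2}e^{10\operatorname{Re}(v_1\cdot\bar v_2)}\le2N+\log\mathbb E_{Q_2}\Phi(u(Z_2)).$$

Since $\Phi\le e^{100N}$, the event $\mathcal E=\{\Phi(u(Z_2))\ge e^N/2\}$ has $Q_2(\mathcal E)\ge e^{-100N}$. Moreover,
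$$Q_2(\mathcal E)^2\le\Pr(\mathcal E)\,\mathbb EF(Z_2)^2\le\Pr(\mathcal E)\,\|f^2\|^2\le4^N\Pr(\mathcal E).$$
Thus $\Pr(\mathcal E)\ge e^{-202N}$. As $e^N/2\ge e^{N/2}>1$, the lemma follows. ■

We now prove Lemma 4.

**Proof** Put $M_j=\mathbb EU^j$ and $P_j(z)=\mathbb E(X\cdot z)^j$, so that $P=P_p$. By (1), $\|P_j\|^2=j!\,M_j$. Also $P(X)\ge0$ and $\mathbb EP(X)=M_p$, and hence
$$\langle P^C,P_{Cp}\rangle=(Cp)!\,\mathbb E[P(X)^C]\ge(Cp)!\,M_p^C .$$
Let $\hat P=P/\|P\|$. The Cauchy–Schwarz inequality and the hypothesis give
$$\|\hat P^C\|^2\ge\frac{(Cp)!}{p!^C}\cdot\frac{M_p^C}{M_{Cp}}\ge\Big(\frac{C}{50e}\Big)^{Cp}. \tag{6}$$

We claim that $f=\hat P^q/\|\hat P^q\|$ satisfies the hypothesis of Lemma 5 for some integer $q\in[2,C]$. The function $\Lambda(q)=\log\mathbb E|\hat P(Z)|^{2q}$ is convex, and $\Lambda(1)=0$. The entropy of $|f|^2$ equals $q\Lambda'(q)-\Lambda(q)$. If the claim fails, then $\Lambda(q)-\Lambda(q-1)\le\Lambda'(q)$ implies
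$$\frac{\Lambda(q)}q-\frac{\Lambda(q-1)}{q-1}\le\frac{q\Lambda'(q)-\Lambda(q)}{q(q-1)}\le\frac{0.9p}{q-1}\qquad(q=2,\dots,C).$$
Summing gives $\Lambda(C)/C\le0.9p(1+\log C)$. With (6), this forces $\log C\le19+10\log50<59$, a contradiction.

Fix such a $q$, and put $N=pq$. By Lemma 5, with probability at least $e^{-202Cp}$ the vector $u=\overline{\partial F_q(z)}/|\partial F_q(z)|$ satisfies $\Phi(u)\ge e^{N/2}$. Assume this event.

Let $\kappa=(2C)^{100}$. Let $L$ be the linear map that multiplies $u$ by $\kappa$ and fixes $u^\perp$. Jensen's inequality gives
$$\|f\circ L\|^2=\sum_j\kappa^{2j}\nu_j\ge\Phi(u)^{2\log(2C)}\ge(2C)^{pq}.$$
On the other hand, $\|\hat P^q\|\ge1$ and (1) give $\|f\circ L\|^2\le q^{pq}\|\hat P\circ L\|^{2q}$. Therefore $\|\hat P\circ L\|^2\ge2^p$.

We have $X\cdot Lz=\big(X+(\kappa-1)(X\cdot u)\bar u\big)\cdot z$. Using $\langle(y\cdot z)^p,(y'\cdot z)^p\rangle=p!\,(y\cdot\bar y')^p$, we obtain
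$$\|P\circ L\|^2=p!\;\mathbb E\Big[\big(U+(\kappa^2-1)(X\cdot u)\overline{(X'\cdot u)}\big)^p\Big].$$
Minkowski's inequality and independence now give $2\|U\|_p\le\|U\|_p+\kappa^2\|X\cdot u\|_p^2$. Hence
$$c_*\|U\|_p\le\|X\cdot u\|_p^2\le\|\langle X,\operatorname{Re}u\rangle\|_p^2+\|\langle X,\operatorname{Im}u\rangle\|_p^2 .$$
Since $|\operatorname{Re}u|^2+|\operatorname{Im}u|^2=1$, one of these two vectors, after normalization, is the required $h$. ■

Next we prove Lemma 3.

**Proof** Let $Y$ be admissible, and put $\Pi=Y/(\mathbf 1^\top Y\mathbf 1)$ and $\mu=\mu_Y$. The Cauchy–Schwarz inequality for the form $\Pi$ gives
$$\Pi\succeq\mu\mu^\top . \tag{7}$$
In particular, restricting $Y$ to a set of mass $\alpha$ leaves a value of at least $\alpha^2\operatorname{val}(Y)$.

We show by induction that, during the first $T$ rounds:

- all remaining indices satisfy $\langle x_i,a\rangle\ge b-t\ge0$;
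- each round multiplies the value by at least $(\beta/20)^{2p}$.

The first statement holds initially. Step 1 preserves it and multiplies the value by at least $1/4$. By the choice of $p$, we may therefore assume
$$\operatorname{val}(Y)\ge(4/\delta)^{Cp+1}. \tag{8}$$

*A lower bound on $t$.* Take the inner product of (7) with the positive semidefinite matrix $(\langle x_i,x_j\rangle+\langle r_i,r_j\rangle)_{ij}$. Since $\operatorname{tr}\Pi=1/\operatorname{val}(Y)$, we get
$$\rho+\delta-2t\le(b-t)^2\le|\mathbb E_\mu x_i|^2\le\rho+2/\operatorname{val}(Y).$$
Thus $t\ge\delta/4$.

*An upper bound on moments.* Put $U=\langle X,X'\rangle$ and $\ell=Cp$. The matrix
$$R_{ij}=\big(\langle y_i,y_j\rangle+\langle r_i,r_j\rangle+t\big)^{\ell+1}$$
is positive semidefinite by the Schur product theorem. If $i\ne j$ and $Y_{ij}>0$, then
$$\langle y_i,y_j\rangle+\langle r_i,r_j\rangle\le\rho-(b-t)^2\le2t .$$
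Since $\ell+1$ is odd, such a pair has $R_{ij}\le(3t)^{\ell+1}$. The diagonal entries are at most $3^{\ell+1}$, and $\operatorname{tr}\Pi\le t^{\ell+1}$ by (8). Hence (7) gives $\mu^\top R\mu\le2(3t)^{\ell+1}$.

In the multinomial expansion of $R$, every term is positive semidefinite. Keeping only the term $(\ell+1)t\langle y_i,y_j\rangle^\ell$ gives $(\ell+1)t\,\mathbb EU^\ell\le2(3t)^{\ell+1}$. Therefore
$$\|U\|_{Cp}\le5t . \tag{9}$$

*Step 3.* After Step 1, all remaining indices have $0\le\langle x_i,a\rangle\le b-t/2$. Since $t\le b$ and $b^2\ge3/4$,
$$\langle x_i,x_j\rangle\le(b-t/2)^2+\langle y_i,y_j\rangle\le b^2-t/2+\langle y_i,y_j\rangle .$$
If $\|U\|_p\le t/10$, then $\Pr(U>t/2)\le5^{-p}$. A draw of $2^p$ indices thus succeeds with probability at least $1/2$. The indices of a successful draw are distinct because $b<1$.

*Step 4.* If $\|U\|_p>t/10$, then (9) shows that Lemma 4 applies. We obtain $h\perp a$ such that $\xi=\langle X,h\rangle$ has $\mathbb E\xi^p\ge(c_*t/10)^{p/2}$. Also,
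$$\mathbb E\xi^{2p}=\langle\mathbb EX^{\otimes2p},h^{\otimes2p}\rangle\le|\mathbb EX^{\otimes2p}|=\|U\|_{2p}^p\le(5t)^p .$$
By the Paley–Zygmund inequality, $\xi^p\ge\frac12\mathbb E\xi^p$ has probability at least $\frac14(c_*/50)^p$. On this event $\xi^2\ge\beta t$. So the set chosen in Step 4 has mass at least $\frac18(c_*/50)^p\ge(\beta/10)^p$. The whole round multiplies the value by at least $\frac14(\beta/10)^{2p}\ge(\beta/20)^{2p}$.

Every remaining $x_i$ has inner product at least
$$\sqrt{(b-t)^2+\beta t}\ge b-t+\beta t/3$$
with the new vector $a$. This completes the induction.

If $T$ rounds ended without output, we would have $t\le b(1-\beta/3)^T<\delta/4$ while (8) still holds. This contradicts the lower bound on $t$. So the algorithm outputs $2^p$ indices.

Finally, $\delta<1/4$ and $T=O(\log(1/\delta))$, so the maximality of $p$ gives $K\le\delta^{-O(p)}$. If no $p$ exists, then $K\le\delta^{-O(1)}$, and one index suffices. In both cases the stated bound holds for small enough $c_1$. ■

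We now prove Lemma 2.

**Proof** Scale so that $D=1$, and put $s=1-\lambda$ and $\eta=\varepsilon/2$. If $s\le\varepsilon$, any indices will do, with repetition allowed. Assume $s>\varepsilon$.

The Gaussian kernel is positive semidefinite (Schoenberg, 1938). We can therefore compute unit vectors $\varphi_i$ with $\langle\varphi_i,\varphi_j\rangle=e^{-\eta|x_i-x_j|^2}$. Suppose $|x_i-x_j|^2+|r_i-r_j|^2\ge1$. Then $|x_i-x_j|^2\ge y$, where $y=s+2\langle r_i,r_j\rangle\in[-1,1]$. Since $e^{-\eta y}\le1-\eta y+\eta^2$,
$$\langle\varphi_i,\varphi_j\rangle+2\eta\langle r_i,r_j\rangle\le\rho:=1-\eta s+\eta^2 .$$

Consider admissible matrices for the vectors $\varphi_i$ and $\sqrt{2\eta}\,r_i$, with $\delta=\eta^2$. We have $\rho\ge3/4$ and $\rho+\delta<1$. If $k$ indices as in the statement exist, the all-ones matrix on them is admissible and has value $k$.

Maximizing the value is a semidefinite program, which we solve to additive error $1/2$. If the resulting value $K$ is less than $k-1/2$, we report that no such indices exist. Otherwise $K\ge\sqrt k$, and Lemma 3 gives $\lfloor k^{c_1/(4\log(2/\varepsilon))}\rfloor$ indices. Each pair of them satisfies
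$$1-\eta|x_i-x_j|^2\le\langle\varphi_i,\varphi_j\rangle\le1-\eta s+2\eta^2 ,$$
and hence $|x_i-x_j|^2\ge s-\varepsilon$. ■

Theorem 1 now follows.

**Proof** Represent the sets by the vectors of Section 1.2, and take $r_i=0$ and $\lambda=0$. Apply Lemma 2 to each positive distance $D$ occurring in $\mathcal S$, in decreasing order. If $\Psi>0$, it produces an output no later than at $D=\Psi$. If it never does, then $\Psi=0$, and copies of one set suffice. ■

### 2.2. Time Complexity

Every admissible matrix has value at most $|I|$. If Algorithm 1 enters its loop, then $pT=O(\log K)$. Hence the number of rounds, the number $2^p$ of samples, and the expected number of trials of Algorithm 2 are all bounded by a fixed polynomial in $|I|$.

It remains to compute $\partial F_q(z)$. The polynomial $P^q$ is a linear combination of at most $|I|^q$ products $\prod_{j=1}^q(y_{i_j}\cdot z)^p$. So $\partial F_q(z)$ is a sum of at most $|I|^{2q}$ Gaussian expectations. Each involves a polynomial of degree at most $2pq$ in at most $2q$ linear forms and their conjugates. We express these forms in an orthonormal basis of their span and integrate monomial by monomial. Since $q\le C$ is constant, this takes polynomial time.

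The semidefinite program and the remaining linear algebra also take polynomial time. This proves the time bounds in Lemma 2 and Theorem 1.

### 2.3. Special Case: Implicit Families with Weight Maximization

We now avoid listing $\mathcal S$. We split the elements into heavy and light ones. The light elements contribute almost their *expected* distance to every pair. The heavy elements are handled by applying Lemma 2 to a short list.

Write $H_\theta=\{e:w(e)>\theta\}$ and $\theta_0=c_0\varepsilon^4/\log(2k)$, where $c_0>0$ is a small absolute constant. We use the following conditions, in which all computations take polynomial time.

**(i)** We can maximize any linear function over $\mathcal S$. Moreover, $\emptyset\in\mathcal S$, and every member can be reached from $\emptyset$ within $\mathcal S$ by changing at most two elements at a time.

**(ii)** For any nonnegative weights, we can find $G\in\mathcal S$ such that $|S\cap H_\theta|\le2|G\cap H_\theta|$ for all $S\in\mathcal S$ and $\theta>0$.

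**(iii)** Given $S,B\in\mathcal S$ and $H\subseteq V$, we can find $S'\in\mathcal S$ with $S'\cap H=S\cap H$ and $|(S'\triangle B)\setminus H|\le3|(S\cup B)\cap H|$.

**(iv)** Given $k$, $\varepsilon$, and a convex combination $x$ of indicator vectors of members of $\mathcal S$, we can sample a set $B$ with the following property. For each fixed $a\in[0,\theta_0]^V$ with $a\cdot x\le8$,
$$\Pr\big(B\in\mathcal S\text{ and }|a(B)-a\cdot x|\le20\varepsilon\big)\ge1-\frac1{100k^2}.$$

**Theorem 6** *Suppose that $\mathcal S$ satisfies (i)–(iv), and fix $\varepsilon\in(0,1/2]$. In time polynomial in $|V|$ and $k$, a randomized algorithm outputs $m(k,\varepsilon)$ sets in $\mathcal S$. With probability at least $2/3$, their pairwise distances are at least $(1-\varepsilon)\Psi$.*

The short list is supplied by the next lemma. For $H\subseteq V$, write $d_H(S,T)=w((S\triangle T)\cap H)$.

**Lemma 7** *Assume (i), $w\le1$, and $|S\cap H|\le h$ for every $S\in\mathcal S$. Put $\tau=\varepsilon^{-1}\log(2k\cdot4^h)$, and fix unknown sets $S_1^*,\dots,S_k^*\in\mathcal S$. In time polynomial in $|V|$, $k$, and $e^\tau$, with probability at least $0.9$, we find one of the following:*

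- *$k$ members of $\mathcal S$ at pairwise $d_H$-distance at least $1$;*
- *a list $\mathcal Z\subseteq\mathcal S$ containing sets $Z_1,\dots,Z_k$ with $d_H(Z_i,Z_j)\ge d_H(S_i^*,S_j^*)-4\varepsilon$ for all $i,j$.*

**Proof** A *trial* at $S\in\mathcal S$ proceeds as follows. Include each $e\in H$ in a set $R$ independently with probability $e^{-\tau w(e)}$. Then find $Z\in\mathcal S$ maximizing $d_H(Z,S)$ subject to $(Z\triangle S)\cap H\subseteq R$. This is a linear maximization, with large penalties enforcing the constraint.

Fix $X\in\mathcal S$ with $d_H(X,S)\le4$, and fix at most $k$ further members $T$ of $\mathcal S$. We claim that, with probability at least $e^{-4\tau}/2$,
$$d_H(Z,T)\ge d_H(X,T)-2\varepsilon\quad\text{for all these }T. \tag{10}$$

Write $X'=(X\triangle S)\cap H$, and define $T'$ and $Z'$ in the same way. The event $X'\subseteq R$ has probability at least $e^{-4\tau}$, and it implies $w(Z')\ge w(X')$. Condition on it. Each $T'\setminus X'$ has at most $4^h$ subsets, and a subset of weight above $\varepsilon$ lies in $R$ with probability at most $e^{-\tau\varepsilon}$. So with probability at least $1/2$, every $T$ satisfies $w(Z'\cap T')\le w(X'\cap T')+\varepsilon$. The identity $d_H(Z,T)=w(Z')+w(T')-2w(Z'\cap T')$ then gives (10).

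Start with $\mathcal N=\{\emptyset\}$. A *batch* consists of $\lceil2e^{4\tau}\log(100k)\rceil$ trials at each member of $\mathcal N$. Run a batch. If it contains a set at $d_H$-distance at least $1$ from $\mathcal N$, add one such set to $\mathcal N$ and repeat. If $|\mathcal N|$ reaches $k$, we have the first outcome.

Suppose that some member of $\mathcal S$ is at distance more than $2$ from the current $\mathcal N$. Follow a path to it from $\emptyset$ as in (i). The first set $X$ on this path at distance more than $2$ from $\mathcal N$ is within distance $4$ of $\mathcal N$. By (10), the batch enlarges $\mathcal N$ except with probability $1/(100k)$. We may thus assume that, when the process stops, every member of $\mathcal S$ is within distance $2$ of $\mathcal N$.

Let $\mathcal Z$ consist of $k$ further batches. For the analysis, replace $S_1^*,\dots,S_k^*$ one at a time. At step $i$, apply (10) to the $i$th batch, with $X=S_i^*$ and with the other $k-1$ current sets as the sets $T$. Each step fails with probability at most $1/(100k)$. Each pair loses at most $2\varepsilon$ in each of two steps. ■

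We now prove Theorem 6.

**Proof** It suffices to obtain distance $(1-O(\varepsilon))\Psi$ with constant probability, for small $\varepsilon$. Rescaling $\varepsilon$ changes only the constant $c$, and we may repeat the algorithm and keep the best output.

Assume $\Psi>0$. Then $w(e)\le\Psi\le|V|w(e)$ for some $e$. By trying polynomially many values, we may assume that we know $D\in[(1-\varepsilon)\Psi,\Psi]$. Replace $w$ by $\min\{w/D,1\}$. There are now sets $S_1^*,\dots,S_k^*\in\mathcal S$ at pairwise distance at least $1$, and our target is $1-O(\varepsilon)$.

*Rounding small weights.* For $a$ and $x$ as in (iv), put
$$\lambda_a(x)=2\sum_ea_ex_e(1-x_e).$$
Draw $B_1,\dots,B_k$ independently by (iv). Apply (iv) to each $B_i$ with the vectors $a$ and $(a_ex_e)_e$. For $i<j$, also apply it to $B_j$, conditionally on $B_i$, with the restriction of $a$ to $B_i$. With probability at least $0.9$, all the sets are feasible and
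$$d_a(B_i,B_j)=a(B_i)+a(B_j)-2a(B_i\cap B_j)\ge\lambda_a(x)-O(\varepsilon). \tag{11}$$

*Choosing the heavy elements.* Take $G$ from (ii), and put $w'=\min\{w,\theta_0\}$. If $w'(G)\ge4$, use (11) with $a=w'$ and $x=(2/w'(G))\mathbf 1_G$. Then $\lambda_a(x)\ge2$, and we are done.

Otherwise $\int_0^{\theta_0}|G\cap H_\theta|\,d\theta=w'(G)<4$. By (ii), $w'(S)<8$ for every $S\in\mathcal S$. With $\theta_j=2^{-j}\theta_0$, the integral is at least $\sum_{j\ge0}\theta_j|G\cap H_{\theta_j}|/2$. So some $\theta=\theta_j$ with $j\le8/\varepsilon$ satisfies $\theta|G\cap H_\theta|\le\varepsilon$.

Put $H=H_\theta$. Every member of $\mathcal S$ has at most $h=2\varepsilon/\theta$ elements in $H$. For fixed $\varepsilon$ we have $h=O(\log k)$, so Lemma 7 runs in polynomial time. Its first outcome finishes the proof, so assume that it gives a list $\mathcal Z$.

*The light elements.* Let $a$ equal $w$ outside $H$ and $0$ on $H$. The function $\lambda_a$ is a concave quadratic. The Frank–Wolfe method (Jaggi, 2013) uses $O(|V|/\varepsilon)$ linear maximizations to find a convex combination $x$ with
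$$\nabla\lambda_a(x)\cdot(\mathbf 1_S-x)\le2\varepsilon\qquad(S\in\mathcal S).$$
Put $\lambda=\lambda_a(x)$, and draw $B_1,\dots,B_k$ satisfying (11). If $\lambda\ge1-14\varepsilon$, we are done. Otherwise put $\lambda'=\lambda+2\varepsilon<1-12\varepsilon$.

Define $r(S)=(\sqrt{a_e}\,(\mathbf 1_S(e)-x_e))_e$. Then $d_a(S,T)=|r(S)-r(T)|^2$, and
$$|r(S)|^2=\tfrac12\lambda+\tfrac12\nabla\lambda_a(x)\cdot(\mathbf 1_S-x)\le\lambda'/2 .$$

*The heavy elements.* We do not know the vectors $r(S_i^*)$, but a short list contains substitutes for them. By Johnson and Lindenstrauss (1984), there is a linear map to dimension $n'=O(\varepsilon^{-2}\log(2k))$ that multiplies all squared distances among $0,r(S_1^*),\dots,r(S_k^*)$ by factors in $[1-\varepsilon,1]$. Round the coordinates of the images toward zero, to multiples of $\varepsilon/\sqrt{n'}$. No norm increases. The squared distances are at most $2$, so they decrease by at most $8\varepsilon$ in total.

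Let $\Gamma$ be the set of *all* points of this grid with squared norm at most $\lambda'/2$. A volume comparison gives $|\Gamma|\le(O(1/\varepsilon))^{n'}$, which is polynomial in $k$ for fixed $\varepsilon$. The list $\mathcal Z\times\Gamma$ contains $k$ entries $(Z_i,r_i)$ with
$$d_H(Z_i,Z_j)+|r_i-r_j|^2\ge1-12\varepsilon\qquad(i\ne j).$$
Apply Lemma 2 to this list, with threshold $1-12\varepsilon$ and parameter $\lambda'$. It returns $m=m(k,\varepsilon)$ sets $T_1,\dots,T_m\in\mathcal Z$ with $d_H(T_i,T_j)\ge1-\lambda-15\varepsilon$.

*Combining the two parts.* Apply (iii) to $T_i$ and $B_i$, obtaining $S_i$. This set agrees with $T_i$ on $H$. Outside $H$, it differs from $B_i$ in weight at most $6h\theta=12\varepsilon$. Therefore
$$d_w(S_i,S_j)\ge(1-\lambda-15\varepsilon)+(\lambda-O(\varepsilon))-24\varepsilon=1-O(\varepsilon).\qquad■$$

### 2.4. Applications

We use the following theorem of Chekuri et al. (2011). Let $x$ lie in a matching polytope or a matroid intersection polytope, and fix $\gamma\in(0,1/2]$. One can efficiently sample a feasible set $B$ with $\mathbb E\mathbf 1_B=(1-\gamma)x$ such that, for $a\in[0,1]^V$ and $\delta\in[0,1]$,
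$$\begin{aligned}\Pr\big(a(B)\le(1-\delta)M\big)&\le e^{-M\gamma\delta^2/20}&&\text{if }M\le\mathbb Ea(B),\\ \Pr\big(a(B)\ge(1+\delta)M\big)&\le e^{-M\gamma\delta^2/20}&&\text{if }M\ge\mathbb Ea(B).\end{aligned} \tag{12}$$

This gives the estimate in (iv) when $c_0$ is small. Take $\gamma=\delta=\varepsilon$ and apply (12) to $a/\theta_0$. For the upper tail, use $M=\max\{\mathbb Ea(B),\varepsilon\}/\theta_0$. The lower tail is needed only when $\mathbb Ea(B)\ge\varepsilon$. Each failure probability is at most $e^{-\varepsilon^4/(20\theta_0)}$.

Linear maximization over the families below takes polynomial time; see Schrijver (2003).

#### 2.4.1. Matching

**Corollary 8** *Let $\mathcal S$ consist of the matchings with at most $\ell$ edges in a graph with nonnegative edge weights. For fixed $\varepsilon$, we can find $m(k,\varepsilon)$ of them at pairwise distance at least $(1-\varepsilon)\Psi$ in randomized polynomial time.*

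**Proof** Condition (i) holds because $\mathcal S$ is closed under taking subsets. For (ii), build $G$ greedily in order of decreasing weight. Then $G\cap H_\theta$ either has $\ell$ edges or is a maximal matching in $H_\theta$.

For (iii), add $S\cap H$ to $B\setminus H$. Deleting at most $2|S\cap H|$ edges of $B\setminus H$ restores a matching. Deleting at most $|S\cap H|$ more restores the size bound.

For (iv), if $\ell\le\varepsilon/\theta_0$, then $a\cdot x\le\varepsilon$, and $B=\emptyset$ suffices. Otherwise use (12). Since $\mathbb E|B|\le(1-\varepsilon)\ell$, the size bound fails with probability at most $e^{-\varepsilon^4/(40\theta_0)}$. ■

#### 2.4.2. Matroid

**Corollary 9** *The conclusion of Corollary 8 also holds for the independent sets of a matroid, the common independent sets of two matroids, and the bases of a matroid, given independence oracles.*

**Proof** The first family is a special case of the second, which satisfies (i) and, by (12), also (iv). The greedy set gives (ii), because a maximal common independent set has at least half the maximum size. For (iii), add $S\cap H$ to $B\setminus H$. Each matroid requires deleting at most $|S\cap H|$ elements of $B\setminus H$.

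For bases, fix a base $B_0$ and apply Theorem 6 to the family $\{B\triangle B_0:B\text{ is a base}\}$, which has the same distances. We verify the conditions in terms of the original bases. Base exchange gives (i).

For (ii), list the elements outside $B_0$ by decreasing weight, followed by those in $B_0$ by increasing weight. For every $\theta$, the coefficients of the affine function $B\mapsto|(B\triangle B_0)\cap H_\theta|$ are nonincreasing in this order. So the greedy base maximizes all these functions at once.

For (iii), start with $S'=S$. As long as possible, exchange an element of $S'\setminus B$ for one of $B\setminus S'$, both outside $H$, keeping $S'$ a base. At the end, there is a bijection $\pi\colon S'\setminus B\to B\setminus S'$ such that every $S'-e+\pi(e)$ is a base (Brualdi, 1969). Each pair $\{e,\pi(e)\}$ must meet $H$. Thus $|(S'\triangle B)\setminus H|\le|(S\triangle B)\cap H|$.

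For (iv), use swap rounding (Chekuri et al., 2010). It preserves marginals, and both the indicators of the elements and their complements are negatively correlated. Chernoff bounds therefore apply to $a(B\setminus B_0)$ and to $a(B_0\setminus B)$. Each deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\Omega(\varepsilon^2/\theta_0)}$. ■

## 3. Hardness on Approximation

The randomized Gap Exponential Time Hypothesis, or Gap-ETH, asserts that there are constants $\eta,c'>0$ with the following property (Dinur, 2016; Manurangsi and Raghavendra, 2017). No randomized algorithm running in time $O(2^{c'n})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\eta n$ clauses.

**Theorem 10** *Assume randomized Gap-ETH, and let $g(\varepsilon)\to\infty$ as $\varepsilon\to0$. No randomized algorithm for listed families, running in time polynomial in $|\mathcal S|$, $|V|$, $k$, and $1/\varepsilon$, finds*
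$$\min\big\{k,\lfloor k^{g(\varepsilon)/\log(2/\varepsilon)}\rfloor\big\}$$
*sets at pairwise distance at least $(1-\varepsilon)\Psi$ with probability at least $2/3$. This holds even for unit weights.*

**Proof** We use clause sampling as in Chalermsook et al. (2020). Fix a large integer $r$. Given a formula with $n$ clauses, put
$$A=\lceil4/\eta\rceil,\qquad k=\lceil2^{n/r}\rceil,\qquad \ell=\lceil An/r\rceil .$$
Draw $k$ lists, each consisting of $\ell$ independent uniformly random clauses.

Form a graph whose vertices are pairs consisting of a list and an assignment to its variables that satisfies its clauses. Join two vertices if they belong to the same list or assign different values to some variable. The number of vertices is at most $k8^\ell\le M:=8k^{3A+1}$.

If the formula is satisfiable, the graph has an independent set of size $k$. Suppose instead that every assignment violates at least $\eta n$ clauses. An independent set of size $r$ gives an assignment satisfying $r$ whole lists. By a union bound, this has probability at most
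$$2^{3n}k^re^{-\eta r\ell}\le2^{4n+r}e^{-4n}=o(1).$$

Represent each vertex by the set of its incident edges, padded with private elements to size $M$. Adjacent vertices are at distance $2M-2$, and distinct nonadjacent vertices are at distance $2M$. Take $\varepsilon=1/(2M)$.

In the satisfiable case, $\Psi=2M$, so sets at pairwise distance at least $(1-\varepsilon)\Psi$ form an independent set. For large $n$,
$$k^{g(\varepsilon)/\log(4M)}\ge e^{g(\varepsilon)/(3A+2)}\ge r\qquad\text{and}\qquad k\ge r .$$
We can thus distinguish the two cases by checking whether the assumed algorithm returns an independent set of size at least $r$. The running time is $M^{O(1)}=2^{O(n/r)}$, with a constant independent of $r$. For large $r$, this contradicts Gap-ETH. ■

The following simple observation explains why we cannot keep all $k$ sets. It sharpens the bound $2/3$ of Matsuoka and Ito (2023).

**Proposition 11** *For listed families and unit weights, finding $k$ sets at pairwise distance greater than $\Psi/2$, when $\Psi>0$, is NP-hard.*

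**Proof** Deciding whether the edge set $E$ of a graph can be partitioned into triangles is NP-complete (Holyer, 1981). Let $\mathcal S$ consist of the vertex sets of the triangles, and put $k=|E|/3$. Two distinct triangles are at distance $2$ if they share an edge, and at distance at least $4$ otherwise. If a partition exists, then $\Psi\ge4$, and any $k$ sets at pairwise distance greater than $2$ form such a partition. ■

## 4. Concluding Remarks

For listed families, and under randomized Gap-ETH, the best exponent for Problem 1 is of order $1/\log(2/\varepsilon)$ among algorithms polynomial in the input size and $1/\varepsilon$. For fixed $\varepsilon$, this exponent is also achievable for matchings and matroids without listing their solutions.

The results are asymptotic. The constant $c$ from our proof is extremely small, and the polynomial running times have very large degree. For moderate $\varepsilon$ and listed families, the exponent $\varepsilon$ from expurgation is numerically better. Improving the constants in Lemma 4 would address both points.

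Theorem 10 does not exclude a larger exponent when the degree of the running time may depend on $\varepsilon$, and it does not apply to the particular families of Section 2.4. Already for $\mathcal S=2^V$, an exponent of larger order would give binary codes whose rate, up to a factor $1-\varepsilon$ in distance, is provably within a factor $o(\log(1/\varepsilon))$ of the optimum.
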